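# Which Regret Models Escape the Curse of Horizon? A Trichotomy for Finitely Many Treatments

Claude

*Autonomous unpublished manuscript*

**Summary.** Murphy (2003) modeled the regret at each of $K$ decisions as a scale times a link function of the given and the optimal treatment, leaving the rest of the distribution unspecified. We determine how much this assumption helps. Suppose that the response is bounded, the treatments are finite in number, the link and scale are known, and the optimal rules lie in a given finite class. Consider the number of subjects that an adaptive trial needs to find a nearly optimal regime, per unit of log class size and in the worst case over classes. This number grows in one of exactly three ways: at most quadratically in $K$, as $\exp\{\Theta(\sqrt K)\}$, or as $\exp\{\Theta(K)\}$. Linear feasibility conditions on the link decide which. For doses in an interval and the link $|u|^s$, the growth is polynomial if $0<s\le1$ and exponential if $s>1$. If the randomization is fixed in advance, the worst case is exponential for every nontrivial link.

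**Key words:** Adaptive trials, dynamic treatment regimes, regret functions, minimax sample size, reinforcement learning

## 1) Introduction

A dynamic treatment regime selects a treatment in each of $K$ time intervals from the information then available. The regret of a treatment is the loss in mean response from giving it in place of the best treatment, when all later decisions are optimal. Murphy (2003) showed that optimal regimes can be estimated from a model for the regrets, with no model for the evolution of the subject's status. Robins (2004) developed the closely related optimal structural nested models. Murphy's main proposal has the form

$$\text{regret}=\text{scale}\times\text{link}(\text{treatment}-\text{optimal treatment}),$$

where the link is a known function, such as the square.

There are exponentially many treatment sequences, and one hopes that a regret model removes the need to explore them all. Murphy asked how sequentially randomized trials should be designed, and called for further study of the link. The goal of this paper is to find, for every link, how the necessary sample size depends on $K$, and to give designs that attain it.

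The existing theory does not answer this question. With $m$ treatments, uniform randomization finds a good member of a class of regimes at a cost of order $m^K$ (Kearns, Mansour and Ng, 1999). Murphy's (2005) bounds for Q-learning also contain a factor exponential in $K$. A correct model for the optimal $Q$ functions does not remove such a factor, whether the model is finite (Krishnamurthy, Agarwal and Langford, 2016) or linear (Weisz, Amortila and Szepesvári, 2021; Wang, Wang and Kakade, 2021). Polynomial bounds are known under rank conditions involving the dynamics (Jiang et al., 2017), or under combinatorial restrictions on the class of rules (Jia et al., 2023; Li et al., 2026). Here the status process and the finite class of rules are both arbitrary, and only the regrets are restricted.

We show that, for a known scale and finitely many treatments, links fall into three types.

- For the first type, some randomization has the same mean regret whichever treatment is optimal. The cost is then polynomial in $K$.
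- For the second type no such randomization exists, but each candidate regime has its own experiment that bounds the optimal mean from above. The cost is $\exp\{\Theta(\sqrt K)\}$.
- All other links cost $\exp\{\Theta(K)\}$. These include the quadratic link with three or more doses.

The lower bounds hold even when the scale is constant. They concern the worst class of rules, and a particular class may be easier.

The closest precedent for the first type is the work of Laidlaw, Russell and Dragan (2023). They observed that many problems are solved by acting greedily with respect to random continuation, and derived sample size bounds from that property. Our design for this type has the structure of the method of Ross and Bagnell (2014). The main new steps are the design for the second type and the two lower bounds, which together make the classification complete. A $\sqrt K$ exponent has also arisen in a different problem, policy search with resets; see Li et al. (2026, section 1.2).

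Section 2 gives the model and section 3 the classification. Section 4 describes the designs and allows the scale and link to have unknown parameters. Section 5 contains examples. Proofs are in the appendix.

## 2) Regrets, Links and Adaptive Trials

A subject's data are $S_1,A_1,\ldots,S_K,A_K,Y$. The statuses $S_j$ take values in standard Borel spaces, the treatments $A_j$ lie in a compact metric space $\mathcal A$, and the response $Y$ lies in $[0,1]$. Write $H_j=(S_1,A_1,\ldots,S_j)$.

A law specifies the distribution of each $S_j$ given $(H_{j-1},A_{j-1})$, and that of $Y$ given $(H_K,A_K)$. No Markov property is assumed. All functions are measurable, and impossible histories are ignored. A regime $\pi$ chooses $A_j$ from $H_j$ and, possibly, external randomization. Expectation under $\pi$ is denoted by $E^\pi$. The investigator assigns all treatments, so there is no unmeasured confounding.

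Set $Q_K(h,a)=E[Y\mid H_K=h,A_K=a]$ and, recursively,

$$J_j(h)=\sup_aQ_j(h,a),\qquad Q_j(h,a)=E[J_{j+1}(H_{j+1})\mid H_j=h,A_j=a].$$

The regrets are $\mu_j(h,a)=J_j(h)-Q_j(h,a)$, and the optimal mean response is $\mu_0=EJ_1(H_1)$. Telescoping gives Murphy's identity: for every regime $\pi$,

$$E^\pi\Big[Y+\sum_{j=1}^K\mu_j(H_j,A_j)\Big]=\mu_0. \tag{1}$$

We call $\mu_0-E^\pi Y$ the *shortfall* of $\pi$.

Let $\mathcal B$ be a compact metric space of *targets*. A *link* is a continuous function $f:\mathcal A\times\mathcal B\to[0,1]$ with $\min_af(a,b)=0$ for each $b$. Let $\alpha(b)$ be a minimizer. Murphy's links are $f(a,b)=\psi(a-b)$, and the general form allows any compact set of regret shapes. A link is *trivial* if one treatment has $f(a,b)=0$ for all $b$, in which case there is nothing to learn.

A *scale* is a sequence of functions $\eta_j\ge0$ with $\sum_j\eta_j(H_j)\le1$ on every trajectory. A *candidate* is a list $d=(d_1,\ldots,d_K)$ of functions from histories to $\mathcal B$. Given a link, a scale and a finite class $\mathcal D$ of candidates, we assume:

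**Regret Model:** *There is a $d^*\in\mathcal D$ such that*

$$\mu_j(h,a)=\eta_j(h)\,f\big(a,d_j^*(h)\big)\quad\text{for all }j,h,a. \tag{2}$$

For any candidate $d$ put

$$Z_d=\sum_{j=1}^K\eta_j(H_j)f\big(A_j,d_j(H_j)\big),\qquad R_d(\pi)=E^\pi[Y+Z_d].$$

Then $0\le Z_d\le1$. Under (2), identity (1) says that $R_{d^*}(\pi)=\mu_0$ for all $\pi$.

An *adaptive trial* treats $n$ independent subjects one after another. Each subject's regime may depend on the complete data of earlier subjects. At the end the trial reports a regime, which may be randomized. The trial may use $f$, $\eta$ and $\mathcal D$, but the law is unknown.

Define $N_f(K,L,\epsilon)$ to be the least $n$ with the following property. For all status spaces, all scales and all classes with $\log|\mathcal D|\le L$, some adaptive trial of size $n$ has expected shortfall at most $\epsilon$ under every law satisfying (2). To isolate the effect of the number of intervals we study

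$$\Gamma=\epsilon^2N_f(K,L,\epsilon)/L .$$

## 3) The Three Types of Link

For probability distributions $\lambda$ on $\mathcal A$ and $\nu$ on $\mathcal B$, write $f(\lambda,b)=\int f(a,b)\lambda(da)$ and $f(a,\nu)=\int f(a,b)\nu(db)$. Call $\lambda$ a *witness* for the target $b$ if

$$f(\lambda,b)\ge f(\lambda,b')\quad\text{for all }b'\in\mathcal B .$$

That is, randomizing according to $\lambda$ is most costly when the target is $b$. A common witness for all targets makes $f(\lambda,b)$ constant in $b$. As in decision theory, we call it an *equalizer*. A link is of

- **type I** if it has an equalizer;
- **type II** if it has no equalizer but every target has a witness;
- **type III** if some target has no witness.

When $\mathcal A$ and $\mathcal B$ are finite, the type is found by solving $|\mathcal B|+1$ linear feasibility problems.

**Theorem 1:** Assume that $\mathcal A$ has $m<\infty$ elements and that $f$ is nontrivial. There are constants $c,C>0$, depending only on $f$, such that for $K\ge C$, $L\ge CK$ and $0<\epsilon\le c$,

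$$\begin{aligned}
c&\le\Gamma\le 9mK^2&&\text{if } f \text{ is of type I},\\
e^{c\sqrt K}&\le\Gamma\le 33\,(4m)^{\lceil\sqrt K\rceil}&&\text{if } f \text{ is of type II},\\
e^{cK}&\le\Gamma\le 3m^K&&\text{if } f \text{ is of type III}.
\end{aligned}$$

The upper bounds hold for all $K\ge1$, $L\ge1$ and $0<\epsilon\le1$. The lower bounds hold even if all the $\eta_j$ equal one constant, and the statuses have a known distribution that treatment does not affect.

To see the role of a witness, fix a candidate $d$. Let $\pi^0$ give the treatment $\alpha(d_j(H_j))$, and let $\pi^1$ randomize according to a witness for $d_j(H_j)$. By (1),

$$E^{\pi^0}Y\ \le\ \mu_0\ \le\ E^{\pi^1}[Y+Z_d], \tag{3}$$

and both inequalities are equalities when $d=d^*$. So for types I and II, a two-arm experiment can confirm that the true candidate is optimal. For type I the second arm is the same for all candidates. For type II it is not, and Theorem 1 gives the cost of this difference.

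The type also determines whether the cost is polynomial for a continuous dose.

**Theorem 2:** Let $\mathcal A=\mathcal B=[0,1]$ and $f(a,b)=\psi(a-b)$. Assume that $\psi:[-1,1]\to[0,1]$ is Hölder continuous with exponent $\beta$ and vanishes exactly at $0$.

(a) For $L\ge1$ and $0<\epsilon\le1$ we have $\Gamma\le CK^2\epsilon^{-1/\beta}$ if $f$ is of type I, and $\Gamma\le(C\epsilon^{-1/\beta})^K$ for every type. Here $C$ depends only on $\psi$ and $\beta$. The three lower bounds of Theorem 1 hold as stated there.

(b) If $\psi$ is even, and is nondecreasing and concave on $[0,1]$, then $f$ is of type I.

(c) If $\psi$ is convex, then $f$ is of type I when $\psi$ is linear on both $[-1,0]$ and $[0,1]$. Otherwise it is of type III.

In particular, take $\psi(u)=|u|^s$, a fixed small $\epsilon$ and $L\ge CK$. Then $\Gamma=O(K^2)$ for $0<s\le1$, and $\Gamma=e^{\Theta(K)}$ for $s>1$.

The gains for types I and II require adaptation between subjects. Call a trial *fixed* if the regimes of all subjects are selected, possibly at random, before any data are seen. The usual sequentially randomized trial is fixed.

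**Theorem 3:** For every nontrivial link there is a $c>0$ with the following property. For each $K\ge2$ there is a model (2), with $\eta_j=1/K$ and $\log|\mathcal D|\le K/c$, in which every fixed trial with $n\le e^{cK}/2$ has expected shortfall at least $c$ under some law.

## 4) Designs

In this section $\mathcal A$ has $m$ elements. All three designs use exponential weights with importance-weighted scores, as in Auer et al. (2002). Given a distribution $\rho$ on $\mathcal D$, a design specifies how to treat one subject, a score $X(d)\ge0$ for each candidate, and a regime $\pi_\rho$. Subject $i$ is treated using

$$\rho_i(d)\propto\exp\Big\{-\gamma\sum_{i'<i}X_{i'}(d)\Big\},\qquad\gamma=\sqrt{2L/(nv)},$$

where $v$ is given in Theorem 4. The trial reports $\pi_{\rho_i}$ for a uniformly chosen $i\le n$.

**Design I** (for type I). Let $\lambda$ be an equalizer, with $f(\lambda,b)=\kappa$. In each interval, $\pi_\rho$ draws a new candidate $D$ from $\rho$ and gives $\alpha(D_j(H_j))$.

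To treat a subject, choose an interval $j$ uniformly. Follow $\pi_\rho$ before $j$, choose $A_j$ uniformly, and randomize according to $\lambda$ afterwards. The score is

$$X(d)=Km\,I\{A_j=\alpha(d_j(H_j))\}\Big(2-Y-\kappa\sum_{l>j}\eta_l(H_l)\Big).$$

**Design II** (for types I and II). Let $\lambda_b^0$ be the point mass at $\alpha(b)$, and let $\lambda^1_b$ be a witness for $b$. The witnesses can be chosen measurably, because the pairs $(b,\text{witness for }b)$ form a compact set. To *use $d$ in mode* $z\in\{0,1\}$ is to draw $A_j$ from $\lambda^z_{d_j(H_j)}$.

Divide the intervals into $r$ consecutive blocks $I_1,\ldots,I_r$, each of length at most $t$. For a binary word $w$ of length $r$, the regime $\pi_w$ draws $D^1,\ldots,D^r$ independently from $\rho$, and uses $D^k$ in mode $w_k$ throughout block $k$. Put $\pi_\rho=\pi_{0\cdots0}$.

There are $U=2^r-1$ words of length less than $r$, including the empty word. To treat a subject, choose such a word $u$ and a mode $z$, uniformly and independently. Let $k=|u|+1$, and form the word

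$$w(u,z)=(u,\ z,\ 1-z,\ldots,1-z)$$

of length $r$. Outside block $k$ follow $\pi_{w(u,z)}$. Inside block $k$ choose the treatments uniformly. The score is

$$X(d)=2U\prod_{j\in I_k}\Big(m\,\lambda^z_{d_j(H_j)}(A_j)\Big)\times\begin{cases}Y+Z_d&\text{if }z=1,\\ 2-Y-Z_d&\text{if }z=0.\end{cases}$$

Thus $d$ is tested by comparing the two arms in (3) on a single block, which costs $m^t$ in variance. Reversing the mode after that block ensures that errors in the later blocks cancel when the tests are summed over $u$. There are about $2^r$ tests, and balancing $t$ against $r\approx K/t$ produces the square root.

**Design III** (for any link). The regime $\pi_\rho$ draws one candidate $D$ from $\rho$ and always gives $\alpha(D_j(H_j))$. Subjects receive uniformly chosen treatments, and

$$X(d)=m^KI\{A_j=\alpha(d_j(H_j))\text{ for all }j\}(1-Y).$$

The next result allows the model to be approximate. Under (2) it applies with $\zeta=0$.

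**Theorem 4:** Assume that $\log|\mathcal D|\le L$, and that some $d^*\in\mathcal D$ satisfies $|R_{d^*}(\pi)-R_{d^*}(\pi')|\le\zeta$ for all regimes $\pi,\pi'$. Each design, used with a link for which it is defined, has expected shortfall at most $\sqrt{2vL/n}+\chi\zeta$, where

| Design | $v$ | $\chi$ |
|---|---|---|
| I | $4mK^2$ | $K+1$ |
| II | $16\cdot4^rm^t$ | $2^{r+1}$ |
| III | $m^K$ | $2$ |

As a consequence, a fixed number of unknown parameters in the scale or the link does not change the kind of growth. Measure the distance between pairs $(\eta,f)$ and $(\eta',f')$ by

$$\sup\sum_j|\eta_j(H_j)f(A_j,b_j)-\eta_j'(H_j)f'(A_j,b_j)|,$$

where the supremum is over trajectories and targets $b_1,\ldots,b_K$.

**Corollary:** Assume that (2) holds for an unknown member $(\eta,f)$ of a known family. Assume that for each $\omega\in(0,1]$ the family contains an $\omega$-net of size at most $(C_0/\omega)^p$. Let $L\ge1$ and $0<\epsilon\le1$. Then expected shortfall $\epsilon$ is attained with

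- $C(K/\epsilon)^{p+3}L$ subjects if all links in the family are of type I;
- $e^{C\sqrt K}\epsilon^{-p-3}L$ subjects if none is of type III.

Here $C$ depends only on $m$, $p$ and $C_0$.

For example, the net condition holds when $f$ is known and $K\eta_j$ is linear in $p$ bounded features of the history, with bounded coefficients shared by the intervals.

**Further Comments:**

(1) For a type I link, (1) gives $\mu_0=E^\lambda[Y+\kappa\sum_j\eta_j(H_j)]$, where $E^\lambda$ refers to randomizing by the equalizer throughout. The optimal mean can therefore be estimated by a sample mean, without estimating any rule. In the same way,

$$Q_j(h,a)=E^\lambda\Big[Y+\kappa\sum_{l>j}\eta_l(H_l)\,\Big|\,H_j=h,A_j=a\Big].$$

When the law can be simulated, this single average replaces backward induction.

(2) If the $\eta_j$ do not depend on the history, Design I does not need to know them. Deleting the term in $\kappa$ changes the mean scores of all candidates by the same amount.

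## 5) Examples and Further Discussion

A binary decision with $\mathcal A=\mathcal B=\{0,1\}$ and $f(b,b)=0$ is always of type I. If the link is nontrivial, the equalizer gives treatment $1$ with probability $f(0,1)/\{f(0,1)+f(1,0)\}$. For $m$ unordered treatments and $f(a,b)=I\{a\ne b\}$, uniform randomization is an equalizer.

A strictly convex link with at least three real targets is of type III. Indeed $f(\lambda,b)$ is strictly convex in $b$, so it is never largest at a middle target. Taken separately, the yes/no decision and the quadratic dose decision in Murphy's first simulation thus lie at opposite ends of the classification.

Type II can occur when the regret levels off far from the optimal dose. Take five doses $1,\ldots,5$, the same five targets, and

$$f(a,b)=\min\{4(a-b)^2/9,\ 1\}.$$

The distributions $(0,0,1,0,1)/2$, $(1,0,0,2,0)/3$ and $(1,0,0,0,1)/2$ are witnesses for the targets $1$, $2$ and $3$. Mirror images serve for $4$ and $5$. If there were an equalizer, there would be a symmetric one, $(x,y,z,y,x)$, and it would satisfy

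$$9x+5y=5x+9y+5z=10y+9z.$$

These equations give $9x+11y=0$, and so $x=y=z=0$, which is impossible. The witnesses above satisfy their inequalities strictly, and the absence of an equalizer is an open condition by Lemma 1 below. Hence all nearby links are also of type II.

**Discussion:**

The choice of link is a substantive assumption about the difficulty of the problem. In the worst case over rule classes, an exactly quadratic regret with known curvature leaves the exponential cost in place, whereas an absolute value regret with known slope removes it. The link also tells the investigator which randomization probabilities to use.

Several limitations remain. The designs keep a weight for every candidate, so they are not computationally efficient for large classes. They wait for each response before treating the next subject, and they make no attempt to treat the trial's own subjects well. We have not determined the exact power of $K$ for type I, or the constants in the exponents for the other types. For a type II link on a continuum of doses we have proved the lower bound $e^{c\sqrt K}$, but not a matching upper bound.

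## 6) References

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R.E. (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, **32**, 48–77.

Björck, G. (1956) Distributions of positive mass, which maximize a certain generalized energy integral. *Arkiv för Matematik*, **3**, 255–269.

Gatheral, J., Schied, A. and Slynko, A. (2012) Transient linear price impact and Fredholm integral equations. *Mathematical Finance*, **22**, 445–474.

Jia, Z., Li, G., Rakhlin, A., Sekhari, A. and Srebro, N. (2023) When is agnostic reinforcement learning statistically tractable? *Advances in Neural Information Processing Systems*, **36**.

Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R.E. (2017) Contextual decision processes with low Bellman rank are PAC-learnable. *International Conference on Machine Learning*.

Kearns, M., Mansour, Y. and Ng, A.Y. (1999) Approximate planning in large POMDPs via reusable trajectories. *Advances in Neural Information Processing Systems*, **12**.

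Krishnamurthy, A., Agarwal, A. and Langford, J. (2016) PAC reinforcement learning with rich observations. *Advances in Neural Information Processing Systems*, **29**.

Laidlaw, C., Russell, S. and Dragan, A. (2023) Bridging reinforcement learning theory and practice with the effective horizon. arXiv:2304.09853.

Li, G., Liang, Y., Shan, H., Wang, X., Chen, Z. and Xin, J. (2026) When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588.

Murphy, S.A. (2003) Optimal dynamic treatment regimes (with discussion). *Journal of the Royal Statistical Society B*, **65**, 331–366.

Murphy, S.A. (2005) A generalization error for Q-learning. *Journal of Machine Learning Research*, **6**, 1073–1097.

Robins, J.M. (2004) Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. New York: Springer.

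Ross, S. and Bagnell, J.A. (2014) Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.

Wang, Y., Wang, R. and Kakade, S.M. (2021) An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. arXiv:2103.12690.

Weisz, G., Amortila, P. and Szepesvári, C. (2021) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *Algorithmic Learning Theory*.

Xiao, C., Lee, I., Dai, B., Schuurmans, D. and Szepesvári, C. (2022) The curse of passive data collection in batch reinforcement learning. *International Conference on Artificial Intelligence and Statistics*.

## 7) Appendix

We use Hoeffding's lemma: if $\xi$ lies in an interval of length $\ell$, then $Ee^{s\xi}\le\exp(sE\xi+s^2\ell^2/8)$. Neither the two lemmas below nor the lower bounds require $\mathcal A$ to be finite.

**Lemma 1:** In each of the following cases there are $g>0$ and finitely supported distributions on $\mathcal B$ for which the stated inequality holds for all $a\in\mathcal A$.

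(a) If $f$ is nontrivial: $f(a,\nu)\ge g$.

(b) If $f$ has no equalizer: $f(a,\nu_+)\ge f(a,\nu_-)+2g$.

(c) If $b_0$ has no witness: $f(a,\nu)\ge f(a,b_0)+g$.

**Proof:** Let $\mathcal G$ be a set of continuous functions on $\mathcal A$. Suppose that its convex hull misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems then give a probability distribution $\lambda$ under which every member of $\mathcal G$ has mean at most $0$.

Apply this to $\{f(\cdot,b)\}_b$, to $\{f(\cdot,b)-f(\cdot,b')\}_{b,b'}$ and to $\{f(\cdot,b)-f(\cdot,b_0)\}_b$. In the first case any support point of $\lambda$ would make $f$ trivial. In the second $\lambda$ would be an equalizer, and in the third it would be a witness for $b_0$. So in each case some finite convex combination is strictly positive, and compactness gives $g$. ∎

**Lemma 2:** Fix a distribution for the statuses, and let $\theta$ be a random element of a finite set $\Theta$. For each $\theta$ let $d^\theta$ be a candidate, and define a function of the trajectory by

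$$q_\theta=c_0+\frac1K\sum_{j=1}^K\Big\{\phi_j^\theta(H_j)-f\big(A_j,d_j^\theta(H_j)\big)\Big\}, \tag{4}$$

where $c_0$ is a constant and the $\phi_j^\theta$ are bounded, with $E[\phi^\theta_j(H_j)\mid H_{j-1},A_{j-1}]=0$. Let $q_0$ be a function of the trajectory with $|q_0|\le1$ and $|q_\theta-q_0|\le2$.

Assume that there are $\sigma,\Delta>0$ such that, under every regime and with $\theta$ independent of the trajectory,

$$P[q_\theta\ne q_0]\le\sigma,\qquad E\Big[\frac1K\sum_jf\big(A_j,d^\theta_j(H_j)\big)\Big]\ge\Delta. \tag{5}$$

If $M$ is a positive integer with $M\log|\Theta|\le L$, and $\epsilon\le\Delta/24$, then

$$N_f(K,L,\epsilon)\ge\frac{\Delta^4M}{200\,\sigma\epsilon^2},$$

and this bound holds for a model with a constant scale.

**Proof:** Put $\delta=2\epsilon/\Delta\le1/12$. Add to $S_1$ an independent stratum label $x$, uniform on $\{1,\ldots,M\}$. Draw independent copies $\theta_1,\ldots,\theta_M$ of $\theta$. In stratum $x$ let $Y$ be Bernoulli with mean $1/2+\delta q_{\theta_x}\in[1/4,3/4]$.

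Since $\min_af(a,b)=0$ and the $\phi_j^\theta$ have conditional mean zero, backward induction gives, in stratum $x$,

$$J_j=\frac12+\delta c_0+\frac\delta K\Big\{\sum_{l\le j}\phi_l^{\theta_x}(H_l)-\sum_{l<j}f\big(A_l,d_l^{\theta_x}(H_l)\big)\Big\}$$

and $\mu_j(h,a)=(\delta/K)f(a,d_j^{\theta_x}(h))$. So (2) holds with $\eta_j=\delta/K$ and a class of at most $|\Theta|^M$ candidates.

Consider any trial with $n\le\Delta^4M/(200\sigma\epsilon^2)$. By (1), the shortfall of its reported regime is $\delta M^{-1}\sum_xB_x$. Here $B_x\in[0,1]$ is the mean of $K^{-1}\sum_jf(A_j,d_j^{\theta_x}(H_j))$ under that regime in stratum $x$.

Let $\mathbb P$ be the joint distribution of the parameters, data and output. Define $\mathbb P_x$ in the same way, except that $q_0$ replaces $q_{\theta_x}$ in the responses of stratum $x$. Under $\mathbb P_x$ the whole trial is independent of $\theta_x$. Hence, by (5), the mean of $B_x$ under $\mathbb P_x$ is at least $\Delta$.

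For Bernoulli means $p,p'\in[1/4,3/4]$, the Kullback–Leibler divergence is at most $16(p-p')^2/3$. Given the earlier data, each subject falls in stratum $x$ with probability $1/M$. The chain rule and (5) therefore give

$$\mathrm{KL}(\mathbb P_x\|\mathbb P)\le\frac{64}{3}\,\delta^2\sigma\,\frac nM .$$

By Pinsker's inequality the squared total variation distance is at most $128\Delta^2/600<\Delta^2/4$. So the mean of $B_x$ under $\mathbb P$ exceeds $\Delta/2$. The expected shortfall, averaged over the parameters, then exceeds $\delta\Delta/2=\epsilon$. ∎

**Proof of Theorem 4:** We show below that each design satisfies, for every $\rho$ and $d$,

$$EX(d)^2\le v,\qquad\sum_d\rho(d)EX(d)-EX(d^*)\ \ge\ E^{\pi_\rho}Z_{d^*}-(\chi-1)\zeta. \tag{6}$$

We first check that (6) suffices. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\log\sum_d\rho_i(d)e^{-\gamma X_i(d)}\le-\gamma\sum_d\rho_i(d)X_i(d)+\frac{\gamma^2}2\sum_d\rho_i(d)X_i(d)^2 .$$

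Summed over $i$, the left sides telescope to at least $-L-\gamma\sum_iX_i(d^*)$. Take expectations, applying (6) conditionally on the earlier subjects. This gives

$$\frac1n\sum_iE\big[E^{\pi_{\rho_i}}Z_{d^*}\big]\le\frac L{\gamma n}+\frac{\gamma v}2+(\chi-1)\zeta=\sqrt{\frac{2vL}n}+(\chi-1)\zeta .$$

Also $\mu_0=\sup_{\pi'}E^{\pi'}Y\le R_{d^*}(\pi)+\zeta$ for every $\pi$. So the shortfall of $\pi$ is at most $E^\pi Z_{d^*}+\zeta$, and the theorem follows. It remains to prove (6). We omit the argument $H_j$ where it is clear.

*Design I.* The score is at most $2Km$ and is nonzero with probability at most $1/m$. Hence $EX(d)^2\le4mK^2$.

Let $\pi^{j,d}$ follow $\pi_\rho$ before $j$, give $\alpha(d_j)$ at $j$, and use $\lambda$ afterwards. Under this regime the $l$th term of $Z_{d^*}$ has conditional mean $\kappa\eta_l$ for $l>j$. Therefore

$$EX(d)=\sum_j\Big\{2-R_{d^*}(\pi^{j,d})+E^{\pi_\rho}\sum_{l<j}\eta_lf(A_l,d_l^*)+E^{\pi_\rho}\big[\eta_jf(\alpha(d_j),d_j^*)\big]\Big\}.$$

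The second term in braces varies with $d$ by at most $\zeta$, and the third does not depend on $d$. The last term vanishes at $d=d^*$. Its $\rho$-average, summed over $j$, is $E^{\pi_\rho}Z_{d^*}$. This proves (6).

*Design III.* Clearly $EX(d)^2\le m^K$. If $\pi^d$ always gives $\alpha(d_j)$, then

$$EX(d)=1-R_{d^*}(\pi^d)+E^{\pi^d}Z_{d^*}.$$

The last term vanishes at $d=d^*$, and (6) follows.

*Design II.* The product in the score is at most $m^t$ and has mean $1$. Hence $EX(d)^2\le16U^2m^t\le v$.

Let $\pi_{u,z,d}$ be $\pi_{w(u,z)}$ with $D^{|u|+1}$ set equal to $d$. Importance weighting gives

$$EX(d)=2U+\sum_u\big\{R_d(\pi_{u,1,d})-R_d(\pi_{u,0,d})\big\}.$$

In particular $EX(d^*)\le2U+U\zeta$. Since $R_d(\pi)=R_{d^*}(\pi)+E^\pi[Z_d-Z_{d^*}]$, we obtain

$$\sum_d\rho(d)EX(d)-EX(d^*)\ge\sum_u\{F(u,1)-F(u,0)\}-2U\zeta, \tag{7}$$

where $F(u,z)=E^{\pi_{w(u,z)}}[Z_{D^{|u|+1}}-Z_{d^*}]$.

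Define two nonnegative losses,

$$\ell^0(b,b^*)=f(\alpha(b),b^*),\qquad\ell^1(b,b^*)=f(\lambda^1_b,b)-f(\lambda_b^1,b^*).$$

Because $f\ge0$ and $\lambda^1_b$ is a witness, all targets $b,b',b^*$ satisfy

$$f(\lambda_b^0,b')-f(\lambda_b^0,b^*)\ge-\ell^0(b,b^*),\qquad f(\lambda_b^1,b')-f(\lambda^1_b,b^*)\le\ell^1(b,b^*). \tag{8}$$

Both are equalities when $b'=b$.

For a word $u$ of length $k$, $1\le k\le r$, let

$$y(u)=E^{\pi_w}\sum_{j\in I_k}\eta_j\,\ell^{u_k}(D^k_j,d_j^*)\ \ge0,$$

where $w$ is any word of length $r$ that begins with $u$. The value does not depend on the choice of $w$. Below, juxtaposition denotes concatenation, $0^l$ and $1^l$ are runs of length $l$, and sums are over all $l\ge1$ for which the word has length at most $r$.

Fix $u$ with $|u|=k-1$, and split $F(u,z)$ into blocks. For $j\in I_{k'}$, condition on $H_j$ and $D^1,\ldots,D^r$. The $j$th term then has mean $\eta_j$ times the left side of the inequality in (8) for the mode of that block, with $b=D_j^{k'}$, $b'=D^k_j$ and $b^*=d^*_j$.

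The blocks before $k$ contribute an amount $F_0(u)$ that does not depend on $z$. In block $k$ we have $b'=b$, so (8) holds with equality. The later blocks are in mode $1-z$. Thus

$$F(u,1)\ge F_0(u)+y(u1)-\sum_ly(u10^l),\qquad F(u,0)\le F_0(u)-y(u0)+\sum_ly(u01^l).$$

Put $G(u)=\sum_l\{y(u0^l)+y(u1^l)\}$, so that $G(u)=0$ when $|u|=r$. Subtracting the two bounds gives

$$\begin{aligned}F(u,1)-F(u,0)&\ge y(u0)+y(u1)-\sum_l\{y(u10^l)+y(u01^l)\}\\&=G(u)-G(u0)-G(u1).\end{aligned}$$

Summed over all $u$ with $|u|<r$, the right side telescopes to

$$G(\emptyset)\ge\sum_ly(0^l)=E^{\pi_\rho}Z_{d^*}.$$

Since $2U\le\chi-1$, (7) now gives (6). ∎

**Proof of the Corollary:** Use Design I in the first case, and Design II with $t=\lceil\sqrt K\rceil$ and $r=\lceil K/t\rceil$ in the second. Take a net with $\omega=\epsilon/(6\chi)$, of size $n_0\le(6C_0\chi/\epsilon)^p$. Run the design once for each member, with $\lceil18vL/\epsilon^2\rceil$ subjects. For the member nearest the truth, Theorem 4 applies with $\zeta=2\omega$ and gives expected shortfall at most $2\epsilon/3$.

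Next give each of the $n_0$ reported regimes to $n'=\lceil5\log(2n_0)/\epsilon^2\rceil$ new subjects, and keep the one with the largest sample mean. By Hoeffding's lemma the expected largest estimation error, and hence the expected loss from this selection, is at most $\sqrt{\log n_0/(2n')}\le\epsilon/3$. Adding the sample sizes gives the result. ∎

**Proof of Theorem 1:** For the upper bounds apply Theorem 4 with $\zeta=0$ and $n=\lceil2vL/\epsilon^2\rceil$. In Design II take $t=\lceil\sqrt K\rceil$ and $r=\lceil K/t\rceil\le t$.

Each lower bound is an application of Lemma 2.

*Nontrivial links.* Take $\nu$ and $g$ from Lemma 1(a). Let $\theta\sim\nu$ and $d_j^\theta\equiv\theta$, with constant statuses and $c_0=\phi_j^\theta=q_0=0$. Then (5) holds with $\sigma=1$ and $\Delta=g$. Since $|\Theta|$ depends only on $f$, we get $\Gamma\ge c$.

*Links with no equalizer.* We steer the difference between the true cumulative regret and a reference value towards zero, and then hide what remains by random dropout. Wang, Wang and Kakade (2021) use random termination for a similar purpose.

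Take $\nu_\pm$ and $g\le1/2$ from Lemma 1(b), and fix any target $b_0$. Put

$$\bar f(a)=\tfrac12\{f(a,\nu_+)+f(a,\nu_-)\}\ge g,\qquad\tau=K^{-1/2},\qquad\Lambda=g\sqrt K/8 .$$

Let $K$ be large enough that $\Lambda\ge1$.

The statuses form a Markov chain on $\{0,1\}$ with $S_1=1$ and $0$ absorbing. Let $p_j=P[S_{j+1}=1\mid S_j=1]$ equal $1$ for $j<K/2$, and $1-\tau$ otherwise. Then $S_j=1$ for $j\le\lceil K/2\rceil$, and

$$P[S_K=1]=(1-\tau)^{\lfloor K/2\rfloor}\le e^{-\sqrt K/3}.$$

Let $\theta=(b_j^+,b_j^-)_{j\le K}$ have independent components with $b_j^\pm\sim\nu_\pm$. Start from $W_1=0$. Let $\tilde b_j=b_j^+$ if $W_j\ge0$ and $\tilde b_j=b_j^-$ otherwise, and set

$$\xi_j=\bar f(A_j)-f(A_j,\tilde b_j),\qquad W_{j+1}=(W_j+\xi_j)/p_j .$$

Let $T$ be the first $j\le K$ with $|W_j|>\Lambda$, and let $T=K$ if there is none. Define $d_j^\theta=\tilde b_j$ if $S_j=1$, and $d_j^\theta=b_0$ otherwise. Take $c_0=0$, $\phi_1^\theta=0$ and

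$$\phi_{j+1}^\theta=I\{j<T\}\,S_j(S_{j+1}-p_j)W_{j+1},\qquad q_0=-\frac1K\sum_j\{S_j\bar f(A_j)+(1-S_j)f(A_j,b_0)\}.$$

Both $I\{j<T\}$ and $W_{j+1}$ are functions of $\theta$ and $A_1,\ldots,A_j$. So $\phi^\theta_{j+1}$ has conditional mean zero. For $j<T$ we have $\phi_{j+1}^\theta=S_{j+1}W_{j+1}-S_jW_j-S_j\xi_j$. Hence

$$K(q_\theta-q_0)=S_TW_T+\sum_{j=T}^KS_j\xi_j .$$

Since $|W_T|\le2(\Lambda+1)\le K$, we have $|q_\theta-q_0|\le2$. Moreover $q_\theta=q_0$ when $T=K$ and $S_K=0$.

To bound $P[T<K]$, fix the treatment sequence. Conditional expectations below are given the components of $\theta$ with index less than $j$.

Suppose first that $1\le|W_j|\le\Lambda$. Then $\xi_j'=\xi_j\,\mathrm{sign}(W_j)$ lies in $[-1,1]$ and has conditional mean at most $-g$. Using $1/p_j\le1+2\tau$ and $0\le|W_j|+\xi'_j\le2\Lambda$, we get

$$|W_{j+1}|\le|W_j|+\xi_j'+4\tau\Lambda=|W_j|+\xi'_j+g/2 .$$

Hoeffding's lemma then shows that the conditional mean of $e^{g|W_{j+1}|}$ is at most $e^{g|W_j|}$.

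If instead $|W_j|<1$, then $|W_{j+1}|\le4$ and $e^{g|W_{j+1}|}\le e^2<8$.

It follows that $Ee^{g|W_T|}\le8K$, and so $P[T<K]\le8Ke^{-g\Lambda}$. The first part of (5) therefore holds with

$$\sigma=8Ke^{-g^2\sqrt K/8}+e^{-\sqrt K/3}.$$

By (4), the mean in the second part of (5) equals $-Eq_\theta$. Since $q_0\le-g/2$, this is at least $g/2-2\sigma$, which exceeds $\Delta=g/4$ for large $K$. Finally $\log|\Theta|\le C_1K$, where $C_1$ depends only on $f$. Lemma 2 with $M=\lfloor L/(C_1K)\rfloor$ gives

$$\Gamma\ge\frac{\Delta^4}{400\,C_1K\sigma}, \tag{9}$$

and this is at least $e^{c\sqrt K}$ for large $K$.

*Links of type III.* Here the subject starts with a hidden surplus, which is used up unless the treatments are well matched to $\theta$.

Take $b_0$, $\nu$ and $g\le1$ from Lemma 1(c), and let $gK\ge2$. The statuses are independent and uniform on $[0,1]$. Let $\theta=(b_1,\ldots,b_K)$ have independent components with distribution $\nu$. Starting from $V_1=gK/2$, define

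$$W_j=\begin{cases}V_j&\text{if }V_j\ge1,\\ I\{S_j<V_j\}&\text{if }V_j<1,\end{cases}\qquad d_j^\theta=\begin{cases}b_j&\text{if }W_j>0,\\ b_0&\text{if }W_j=0,\end{cases}$$

$$V_{j+1}=W_j+f(A_j,b_0)-f(A_j,d_j^\theta).$$

Each $W_j$ is either $0$ or at least $1$. So $V_j\ge0$ always, and $0$ is absorbing. The function $\phi_j^\theta=W_j-V_j$ has conditional mean zero. With $c_0=g/2$ and $q_0=-K^{-1}\sum_jf(A_j,b_0)$, equation (4) gives

$$q_\theta-q_0=V_{K+1}/K\in[0,3/2],$$

where the upper bound follows from $V_{j+1}\le\max(V_j,1)+1$.

Fix a regime and condition on $(H_j,A_j,b_1,\ldots,b_{j-1})$. On the event $W_j>0$, the increment $W_{j+1}-W_j$ lies in $[-2,2]$ and has conditional mean $f(A_j,b_0)-f(A_j,\nu)\le-g$. Hoeffding's lemma with $s=g/8$ gives

$$E\big[e^{sW_{j+1}}I\{W_{j+1}>0\}\big]\le e^{-3g^2/32}\,E\big[e^{sW_j}I\{W_j>0\}\big].$$

Consequently

$$P[q_\theta\ne q_0]\le P[W_K>0]\le\exp\Big\{\frac{g^2K}{16}-\frac{3g^2(K-1)}{32}\Big\}\le2e^{-g^2K/32}.$$

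Take the last quantity as $\sigma$. Since $q_0\le0$, the mean in the second part of (5) is $c_0-Eq_\theta\ge g/2-2\sigma$, which exceeds $\Delta=g/4$ for large $K$. Again $\log|\Theta|\le C_1K$, and (9) gives $\Gamma\ge e^{cK}$ for large $K$. ∎

**Proof of Theorem 2:** (a) The lower bounds were proved for compact $\mathcal A$. For the upper bounds choose a grid of $m=O(\epsilon^{-1/\beta})$ doses, and let $\alpha(b)$ be a nearest grid point, so that $f(\alpha(b),b)\le\epsilon/2$. Use Designs I and III, making each uniform choice of treatment on the grid.

The only change in the proof of (6) concerns the terms that vanished at $d=d^*$. They now sum to at most $\epsilon/2$, because $\sum_j\eta_j\le1$. The expected shortfall is thus at most $\sqrt{2vL/n}+\epsilon/2$, which gives both bounds.

(b) This is a classical equilibrium argument; compare Björck (1956) and Gatheral, Schied and Slynko (2012). Let the probability distribution $\lambda$ maximize $\iint\psi(a-b)\lambda(da)\lambda(db)$, and call the maximum $\kappa$. Moving a small mass to $b$ shows that $f(\lambda,b)\le\kappa$ for every $b$. The $\lambda$-average of $f(\lambda,\cdot)$ is $\kappa$, so by continuity equality holds on the support of $\lambda$.

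On the closure of a gap between support points, $f(\lambda,\cdot)$ is concave. Beyond an extreme support point, it does not decrease as $b$ moves outwards. In both cases $f(\lambda,b)\ge\kappa$. Hence $\lambda$ is an equalizer.

(c) Suppose that $\psi$ is linear on both halves, with $\psi(1)=c_+$ and $\psi(-1)=c_-$. Then masses proportional to $c_+$ at dose $0$ and $c_-$ at dose $1$ form an equalizer.

Conversely, suppose that $1/2$ has a witness $\lambda$. The convex function $f(\lambda,\cdot)$ has an interior maximum, so it is constant. Therefore $\psi(a-1/2)=\{\psi(a)+\psi(a-1)\}/2$ for $\lambda$-almost every $a$, which means that $\psi$ is affine on $[a-1,a]$. This is impossible for $0<a<1$, since $\psi$ is zero at the origin and positive on both sides of it. So $\lambda$ is carried by $\{0,1\}$. It charges both points, since a point mass is not an equalizer. Thus $\psi$ is linear on both halves. ∎

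**Proof of Theorem 3:** The construction hides a second parameter behind histories that a fixed trial rarely reaches. Xiao et al. (2022) study this phenomenon for finite state spaces.

Take $\nu$ and $g$ from Lemma 1(a), and let $k=\lceil K/2\rceil$. The statuses are constant. Let $b_1,\ldots,b_k,b'$ be independent with distribution $\nu$, and fix a target $b_0$. Call a treatment sequence *good* if $\sum_{j\le k}f(a_j,b_j)\le gk/2$.

For $j\le k$ put $d_j=b_j$. For $j>k$ put $d_j=b'$ if the sequence is good, and $d_j=b_0$ otherwise. Take $\eta_j=1/K$, and let $Y$ be Bernoulli with mean $1-Z_d$. Then (2) holds, with $\log|\mathcal D|=O(K)$.

In a fixed trial the treatment sequences are independent of the parameters. By Hoeffding's inequality, each is good with probability at most $e^{-g^2K/4}$. If $n\le e^{g^2K/4}/2$, then with probability at least $1/2$ none is good. On this event, given $b_1,\ldots,b_k$, the data and the output, $b'$ still has distribution $\nu$.

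Now consider any sequence that the reported regime may use. If it is not good, its total regret exceeds $gk/(2K)\ge g/4$. If it is good, its total regret has conditional mean at least $g(K-k)/K\ge g/4$. The expected shortfall, averaged over the parameters, is therefore at least $g/8$. ∎
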